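# Telling Users Apart From Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who compare $m$ items according to the Bradley-Terry model can be clustered by their net-win vectors when their scores are random and bounded. We ask what these vectors lose when the scores are arbitrary, and whether any other method can recover it. We show that if the win probabilities of two users differ by $\epsilon$ on average, then their normalized expected net-win vectors differ by at least $\epsilon^2/4$, and that the exponent is sharp. We then determine, up to logarithmic factors, how many random comparisons are needed to decide whether two users are of the same type. The answer has three regimes:
$$
\sqrt m/\epsilon^{4},\qquad m^{7/8}/\epsilon,\qquad \sqrt m/\epsilon^{2},
$$
with transitions at $\epsilon=m^{-1/8}$ and $\epsilon=m^{-3/8}$. In the first regime, net-win vectors are optimal among all methods. In the other two, the optimal rate is attained by computing net wins inside recursively chosen windows of items.

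## I. Introduction

A recommender system that pools the comparisons of several users must first decide which users have the same preferences. The standard description of a user is the Bradley-Terry (BT) model [2], in which the user has a score vector $\theta\in\mathbb R^m$ and
$$
\mathbb P[\text{the user prefers } i \text{ to } j]=\sigma(\theta_i-\theta_j),\qquad \sigma(x)=\frac1{1+e^{-x}}.
$$
When comparisons are scarce, two users rarely compare the same pair. Wu et al. [1] therefore represent a user by a *net-win vector*, which records wins minus losses for each item. They prove that this compression keeps different types apart when the scores are independent and uniform on $[0,b]$, provided that $b\in[b_0,5]$ or $b$ is of order at least $m^3\log m$.

In this work, we ask how different two users can be while having nearly the same net wins, and whether such users can be told apart by other means. We make no assumption on the scores. This raises two difficulties. First, $\sigma$ cannot be linearized, and curvature arguments lose a factor exponential in the range of the scores. Second, showing that net wins miss a difference does not give a lower bound, because the difference may be visible in longer chains of comparisons.

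Our first contribution is a sharp inequality. Let $D$ be the average difference between the win probabilities of two users, and let $d$ be the normalized $\ell_1$ distance between their expected net-win vectors. We prove that $D\le 2\sqrt d$. We also prove that $D\le12(1+b)d$ if either score vector has range at most $b$. Both bounds are attained up to constants by two users who rank the items in the same order and differ only in how consistently they follow it. The first bound also settles the separation question left open in [1].

Our second contribution is the sample complexity of deciding whether two users are of the same type, for every $m$ and every small $\epsilon$. With fewer comparisons than items, no algorithm avoids the square-root loss above. With more comparisons, the items can be sorted roughly, and comparing net wins locally removes the loss gradually. The loss arises only because both users are unknown: if one score vector is given, about $\sqrt m/\epsilon^2$ comparisons always suffice.

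### A. Related Work

Expected net wins determine the BT model. Aldous and Kolesnik [3] discuss this classical correspondence and point out that they cannot describe how the win probabilities depend on the expected wins. Theorem 1 gives the modulus of continuity of that dependence. For noiseless rankings, the inequality of Diaconis and Graham [4] says that $D\le 2d$. Our example shows that no such linear bound holds for BT models. The counting argument in Lemma 1 is of the kind used to show that acyclic flows in simple graphs are sparse [5].

The closest work on testing is by Rastogi et al. [6], who measure separation in the normalized Frobenius norm. For the BT model, their upper bound is of order $\max\{m^2,m/\epsilon^2\}$ comparisons, and their lower bound is of order $\sqrt m/\epsilon^2$. Their upper bound also applies to our distance $D$. For this distance we improve it by polynomial factors, and we show that $\sqrt m/\epsilon^2$ is not the correct rate in general. Makur and Singh [7] study the different problem of testing whether data follow any BT model. Li et al. [8] consider win counts for detecting change points. Mixtures are learned in [1], [9], [10] under distributional, incoherence or separation conditions on the types.

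Several of our tools have precedents. Inner-product statistics are standard in closeness testing [11]. Win counts are used to sort in stages in [12], and to divide items into leagues in [13]. Lower bounds by moment matching are also standard [14]. Here the moments to be matched are the outcome probabilities of all small trees of comparisons.

## II. Problem Setup

Consider $m\ge2$ items and let $N=\binom m2$. Two users have score vectors $\theta,\theta'\in\mathbb R^m$ and win probabilities $P_{ij}=\sigma(\theta_i-\theta_j)$ and $P'_{ij}=\sigma(\theta'_i-\theta'_j)$. Each user independently compares a Poisson($k$) number of uniformly random pairs. Equivalently, with $q=k/N$, the numbers $R_{ij}$ of times the first user prefers $i$ to $j$ are independent Poisson($qP_{ij}$) variables. The same holds for $R'_{ij}$ and $P'_{ij}$.

Let $s_i(\theta)=\sum_j(P_{ij}-P_{ji})$ be the expected net wins of item $i$ when every pair is compared once. Define
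$$
D(\theta,\theta')=\frac1N\sum_{i<j}|P_{ij}-P'_{ij}|,\qquad d(\theta,\theta')=\frac{\|s(\theta)-s(\theta')\|_1}{4N}.
$$
Both are total variation distances for one random comparison. The distance $D$ compares the laws of the pair (winner, loser), and $d$ compares the laws of the winner alone.

Our goal is to test
$$
H_0:\ P=P'\qquad\text{against}\qquad H_1:\ D(\theta,\theta')\ge\epsilon,
$$
where $0<\epsilon\le1/8$. A test is *valid* if it errs with probability at most $1/4$ on every pair satisfying $H_0$ or $H_1$. Let $k^*(m,\epsilon)$ be the infimum of the values of $k$ for which a valid test exists. By discarding comparisons at random, a valid test exists for every $k>k^*$.

### A. Notation and Outline

Let $\Delta=P'-P$ and $h=\theta'-\theta$. For a set $W$ of items, define
$$
\delta_i^W=\sum_{j\in W}\Delta_{ij}\quad(i\in W),\qquad F_W=\frac12\sum_{i\in W}|\delta^W_i|,\qquad T_W=\sum_{i,j\in W,\ i<j}|\Delta_{ij}|.
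$$
Thus $T_{[m]}=ND$ and $F_{[m]}=Nd$. The *range* of $\theta$ is $\max_{i,j}(\theta_i-\theta_j)$. Positive absolute constants are denoted by $c$ and $C$, and those without subscripts may change from line to line. Logarithms are natural, and $L=\log(m/\epsilon)$.

Section III states the algorithm and the theorems. Section IV explains what net wins preserve. Section V presents the lemmas behind the upper and lower bounds. Section VI contains the proofs, and Section VII concludes.

## III. Algorithm and Main Result

The *net wins of $i$ inside $W$* are $\sum_{j\in W}(R_{ij}-R_{ji})$. Our algorithm compares these quantities for the two users over a family of sets $W$, which we call windows. Let $J=\lceil\log m\rceil$ and $w_0=C_0J^4/q$, where $C_0$ is a large constant.

**Algorithm 1: Windowed Net-win Test**

**Step 0: Sample splitting.** Randomly divide each user's comparisons into $2J$ sorting samples of rate $q_1=q/(6J)$ and two test samples of rate $q_2=q/3$. All these samples are independent.

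**Step 1: Window construction.** The only window at level $0$ is $[m]$. A window $W$ of size $w\le\max\{20J,w_0\}$ is a leaf. Any other window at level $t$ is split as follows.

1. Sort $W$ in increasing order of the first user's net wins inside $W$, using sorting sample $t+1$.
2. Let $g=\lfloor w/(10J)\rfloor$, and draw $u$ uniformly from $\{0,\dots,J-1\}$.
3. Let $W^-$ be the first $\lceil0.4w\rceil+ug$ items, $W^0$ the next $g$ items, and $W^+$ the rest.
4. Create the windows $W^-\cup W^0$ and $W^0\cup W^+$ at level $t+1$.

**Step 2: Testing.** For $a=1,2$, let $X^{(a)}_W$ be the second user's net-win vector inside $W$ minus the first user's, computed from test sample $a$. Let $\mu_i$ be the number of windows, over all levels, that contain $i$. Declare $H_1$ if
$$
Z=\sum_W\frac{\langle X^{(1)}_W,X^{(2)}_W\rangle}{|W|}>8q_2\|\mu\|_2 .
$$

The *plain net-win test* is Step 2 with the single window $[m]$. Its power is governed by $d$, and our first theorem relates $d$ to $D$.

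**Theorem 1.** *For all $\theta,\theta'\in\mathbb R^m$, if $\theta$ has range at most $b$, then*
$$
d\le D\le\min\{2\sqrt d,\ 12(1+b)d\}.
$$
*Conversely, let $b\ge1$, $m\ge4b$ and $0<t\le1/2$. For $\theta_i=bi/m$ and $\theta'=(1-t)\theta$, we have $D\ge ct/b$ and $d\le Ct/b^2$.*

The example attains the linear bound for every $t$, and the square-root bound for $t=1/2$. The bound $D\le2\sqrt d$ uses only that $\sigma$ is nondecreasing and that $\sigma(x)+\sigma(-x)=1$. It therefore also holds for the Thurstone model.

Our main theorem shows when this loss is unavoidable. Define
$$
\Psi(m,\epsilon)=\begin{cases}\sqrt m/\epsilon^4, & \epsilon\ge m^{-1/8},\\ m^{7/8}/\epsilon, & m^{-3/8}\le\epsilon\le m^{-1/8},\\ \sqrt m/\epsilon^2,&\epsilon\le m^{-3/8}.\end{cases}
$$
In every case, $\Psi$ is the median of the three expressions.

**Theorem 2.** *For all $m\ge2$ and $0<\epsilon\le1/8$,*
$$
\frac{c\,\Psi(m,\epsilon)}{\log^{12}m}\le k^*(m,\epsilon)\le C\,\Psi(m,\epsilon)\log^4\frac m\epsilon .
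$$
*The plain net-win test is valid for $k\ge C\sqrt m/\epsilon^4$, and Algorithm 1 is valid for $k\ge CL^4\max\{m^{7/8}/\epsilon,\sqrt m/\epsilon^2\}$. Moreover, for each $\alpha\in(0,1/8)$ there is $c_\alpha>0$ such that*
$$
k^*(m,\epsilon)\ge c_\alpha\sqrt m/\epsilon^4\qquad\text{whenever }\epsilon\ge m^{-1/8+\alpha}.
$$

The last statement says that the plain net-win test is optimal up to a constant in the interior of the first regime. That regime ends at $k\approx m$, where the comparison graph acquires a giant component.

**Theorem 3.** *(a) If one of the two score vectors has range at most $b$, the plain net-win test is valid for $k\ge C(1+b)^2\sqrt m/\epsilon^2$.*

*(b) If $\theta$ is known, there is a valid test for $k\ge CL^3\sqrt m/\epsilon^2$, whatever the ranges.*

Thus the first two regimes of Theorem 2 require two unknown users whose scores both have a wide range.

**Corollary 1.** *Consider $n\ge 2$ users with arbitrary score vectors, any two of which satisfy $D=0$ or $D\ge\epsilon$. If $k\ge CL^4\Psi(m,\epsilon)\log n$, the clusters can be recovered exactly in polynomial time with probability at least $1-1/n$.*

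The corollary places no condition on the number or the sizes of the clusters. In this generality, its dependence on $m$ and $\epsilon$ is optimal up to logarithmic factors, already for $n=2$.

## IV. Separation Using Net-win Vectors

View $\Delta$ as a flow on the complete graph with vertex set $W$. The net outflow of item $i$ is $\delta_i^W$, so the flow has value $F_W$. Since $\Delta_{ij}$ has the sign of $h_i-h_j$, the flow is acyclic. It can hide from the net wins only by travelling along long paths, and the next lemma limits how much flow can do so.

**Lemma 1.** *Let $|W|=w\ge2$.*

*(a) If $U\subseteq W$ and $h_i\ge h_j$ for all $i\in U$ and $j\in W\setminus U$, then $\sum_{i\in U,\,j\in W\setminus U}|\Delta_{ij}|\le F_W$.*

*(b) $T_W\le(w-1)\min\{F_W,\sqrt{2F_W}\}$.*

For the logistic function more is true. On average, the flow passes through each unit interval of scores only a bounded number of times.

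**Lemma 2.** *If $B\subseteq W$ and the scores $\theta_i$, $i\in B$, lie in an interval of length one, then $\sum_{i\in B}\sum_{j\in W}|\Delta_{ij}|\le24F_W$.*

Lemma 2 makes no assumption on $\theta'$. It lets us replace cuts in the order of $h$, which we cannot estimate, by approximate cuts in the order of $\theta$, which we can.

**Lemma 3.** *Let $W^-,W^+\subseteq W$ be disjoint and nonempty, and suppose that*
$$
\theta_j<\theta_i+1\qquad\text{for all } i\in W^+,\ j\in W^-. \tag{1}
$$
*Then, for every integer $\Lambda\ge1$,*
$$
\sum_{i\in W^+,\,j\in W^-}|\Delta_{ij}|\le97\Lambda F_W+\tfrac12e^{-2\Lambda}|W|^2 .
$$

**Remark 1.** Wu et al. [1] ask whether their separation lemma holds for every $b\ge b_0$. It does. If a pair is observed with probability $p$, their expected net-win vector is $\bar S=p\,s(\theta)/\sqrt m$. Theorem 1 and the Cauchy-Schwarz inequality give
$$
\|\bar S-\bar S'\|_2\ge2p(m-1)d\ge p(m-1)D^2/2 .
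$$
For independent uniform scores on $[0,b]$, the event $\{\theta_i-\theta_j\ge b/2,\ \theta_i'\le\theta_j'\}$ has probability $1/16$. Hence $\mathbb E D\ge(\sigma(b_0/2)-1/2)/16$. Changing the scores of one item changes $D$ by at most $2/m$. By McDiarmid's inequality, all pairs among $r$ types are at distance $\Omega(pm)$ with probability $1-r^2e^{-\Omega(m)}$, where the constants depend only on $b_0$.

## V. Windows and Hard Instances

### A. Analysis of the windows

The overlap $W^0$ in Step 1 absorbs sorting errors. Its position is random so that items do not typically belong to many windows.

**Lemma 4.** *The windows always satisfy $\sum_W|W|^2\le4m^2$, and the leaves have total size at most $2m$. With probability at least $0.9$, every split satisfies (1) and $\|\mu\|_2\le CJ\sqrt m$.*

The signal available to Step 2 is measured by
$$
\mathcal E=\sum_W F_W^2/|W|^2 .
$$

**Lemma 5.** *Fix any family of windows. Under $H_0$, Step 2 declares $H_1$ with probability at most $1/16$. If $q_2\mathcal E\ge13\|\mu\|_2$, it declares $H_1$ with probability at least $19/20$.*

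### B. Hard instances

The first lower bound is the analogue of a bound in [6]. We include a proof for our sampling model.

**Lemma 6.** *We have $k^*(m,\epsilon)\ge c\sqrt m/\epsilon^2$, even if $\theta=0$ is known.*

For the other two regimes, the example in Theorem 1 is not enough. One of its users is more consistent than the other throughout the ranking, and this affects $\|s(\theta)\|_2^2$ at first order. We instead make each user the more consistent one in different parts of the ranking, so that all first-order effects cancel.

Let $\nu$ be the law on $[0,1]\cup\{*\}$ that gives mass $1/2$ to the symbol $*$ and is otherwise uniform on $[0,1]$. For $b>0$ and a function $\xi$, define the kernels
$$
P^\pm(x,y)=\sigma\big(b\,[\,x-y\pm(\xi(x)-\xi(y))\,]\big)
$$
for real $x,y$. Set $P^\pm(x,*)=1$, $P^\pm(*,x)=0$ and $P^\pm(*,*)=1/2$.

Consider a multigraph whose edges are marked $+$ or $-$. Give its vertices independent labels with law $\nu$. Given the labels, decide the winner of each edge independently, using the kernel named by its mark. An *outcome* specifies the winners of all edges.

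**Lemma 7.** *For every integer $K\ge2$ and every $b\ge C_1K^2$, there is a function $\xi$ with the following properties.*

*(a) The quantity $\gamma=\iint|P^+-P^-|\,d\nu\,d\nu$ satisfies $c_1/(K^2b)\le\gamma\le1/b$.*

*(b) On a marked tree with $\ell\le K$ edges, changing all marks to $+$ changes the probability of any outcome by at most $C2^\ell K^4/b^4$.*

For fixed $K$, the two kernels are at distance of order $1/b$, while small trees see a difference of order at most $1/b^4$. To use this when $k>m$, we divide the items into $G$ groups, chosen so that the comparison graph inside each group has small components.

**Lemma 8.** *There are constants $m_0,c_2,C_2$ with the following property. Let $m\ge m_0$ and $\epsilon\ge m^{-3/8}$. Let $K\ge2$ and $1\le G\le m^{1/4}$ be integers with $K^4G\epsilon\le c_2$ and $3C_2k\le mG$. If*
$$
\frac{K^{24}k^2G^6\epsilon^8}{m}+\frac{K^4k^2G\epsilon^2}{m^2}+m\Big(\frac{C_2k}{mG}\Big)^K\le c_2, \tag{2}
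$$
*then $k^*(m,\epsilon)\ge k$.*

The three terms come from small trees, components with a cycle, and large trees, respectively.

## VI. Proofs

The theorems are proved first, assuming the lemmas. The proofs of the lemmas follow.

### A. Proof of Theorem 1

The bound $d\le D$ is the triangle inequality. Lemma 1(b) gives $ND\le(m-1)\sqrt{2Nd}$, so $D\le2\sqrt d$. The scores $\theta_i$ can be covered by at most $1+b$ unit intervals. Summing Lemma 2 over these intervals gives $2ND\le24(1+b)Nd$.

In the example, $|\Delta_{ij}|=f(|i-j|)$, where $f(u)=\sigma(z)-\sigma((1-t)z)$ and $z=bu/m$. Since $\sigma'$ is decreasing on $[0,\infty)$ and $\sigma'(x)\le e^{-x}$,
$$
tz\,\sigma'(z)\le f(u)\le tz\,e^{-z/2}.
$$
The terms with $m/(4b)\le u\le m/(2b)$ give $ND=\sum_{u<m}(m-u)f(u)\ge ctm^2/b$. On the other hand,
$$
|\delta_i^{[m]}|=\Big|\sum_{u\le i-1}f(u)-\sum_{u\le m-i}f(u)\Big|\le\sum_{u\ge i}f(u)+\sum_{u>m-i}f(u).
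$$
Summing over $i$ gives $Nd\le\sum_{u\ge1}uf(u)\le Ctm^2/b^2$. ∎

### B. Proof of Theorem 2

**The plain test.** Here $\|\mu\|_2=\sqrt m$ and $q_2\mathcal E=q_2N^2d^2/m^2\ge kd^2/12$. By Lemma 5, the test succeeds when
$$
k\ge156\sqrt m/d^2 . \tag{3}
$$
Under $H_1$, Theorem 1 gives $d\ge\epsilon^2/4$. So $k\ge C\sqrt m/\epsilon^4$ suffices.

**Algorithm 1.** The windows are independent of the test samples, so Lemma 5 controls the error under $H_0$. Assume $H_1$ and the event of Lemma 4.

Every pair of items either lies in a leaf, or has one item in $W^+$ and one in $W^-$ for some split window $W$. Apply Lemma 3 to the splits with $\Lambda=\lceil\frac12\log(16/\epsilon)\rceil$. Apply the first bound of Lemma 1(b) to the leaves of size at most $20J$, and the second bound to the other leaves. This gives
$$
\frac{\epsilon m^2}4\le T_{[m]}\le(97\Lambda+20J)\sum_WF_W+2m^2e^{-2\Lambda}+\sqrt2\sum_{\text{leaves, }|W|\le w_0}|W|\sqrt{F_W}.
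$$
The middle term is at most $\epsilon m^2/8$. By the Cauchy-Schwarz inequality, $\sum_WF_W\le2m\sqrt{\mathcal E}$. Since $|W|\sqrt{F_W}=|W|^{3/2}(F_W^2/|W|^2)^{1/4}$, Hölder's inequality bounds the last sum by $(2mw_0)^{3/4}\mathcal E^{1/4}$. Therefore
$$
\epsilon m^2\le CLm\sqrt{\mathcal E}+C(mw_0)^{3/4}\mathcal E^{1/4}. \tag{4}
$$
Substituting $w_0=C_0J^4/q$ and $q=k/N$, we obtain
$$
q_2\mathcal E\ge c\min\Big\{\frac{k\epsilon^2}{L^2},\ \frac{k^4\epsilon^4}{m^3L^{12}}\Big\}.
$$
Since $\|\mu\|_2\le CL\sqrt m$, the condition of Lemma 5 holds once $k\ge CL^3\sqrt m/\epsilon^2$ and $k\ge CL^{13/4}m^{7/8}/\epsilon$. The error probability is then at most $1/10+1/20$. Taking the better of the two tests proves the upper bound on $k^*$.

**The lower bound.** Let $K=\lceil2\log m\rceil$. Lemma 6 suffices if $m$ is bounded or if $\epsilon<m^{-3/8}$. It also suffices if $\epsilon>c_2/K^4$, since then $\Psi\le CK^8\sqrt m/\epsilon^2$. In the remaining case, $\Psi=\min\{\sqrt m/\epsilon^4,m^{7/8}/\epsilon\}$. For a small constant $a$, set
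$$
k=aK^{-12}\Psi,\qquad G=\lceil3C_2k/m\rceil .
$$
The third term of (2) is at most $m3^{-K}\le1/m$.

If $G=1$, each of the first two terms is at most $a^2$. If $G\ge2$, then
$$
G\le6C_2k/m\le6C_2aK^{-12}m^{-1/8}/\epsilon .
$$
For small $a$, this gives $G\le m^{1/4}$ and $K^4G\epsilon\le c_2$. The first two terms of (2) are then at most
$$
\frac{CK^{24}k^8\epsilon^8}{m^7}\le Ca^8\qquad\text{and}\qquad\frac{CK^4k^3\epsilon^2}{m^3}\le\frac{Ca^3}{m^{3/8}\epsilon}\le Ca^3 .
$$
In both cases Lemma 8 gives $k^*\ge k$.

Finally, let $\epsilon\ge m^{-1/8+\alpha}$, and take $K=\lceil1/\alpha\rceil$ and $G=1$. If $m<m_0$ or $\epsilon>c_2/K^4$, then $\epsilon$ is bounded below in terms of $\alpha$, and Lemma 6 suffices. Otherwise let $k=a\sqrt m/\epsilon^4\le am^{1-4\alpha}$. The left side of (2) is at most $K^{24}a^2+K^4a^2+(C_2a)^K$. Lemma 8 applies when $a$ is small in terms of $\alpha$. ∎

### C. Proofs of Theorem 3 and Corollary 1

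Part (a) follows from (3) and $d\ge\epsilon/(12(1+b))$.

For part (b), simulate the first user's comparisons. Run Algorithm 1 with $w_0=0$, sorting each window by $\theta$ itself. Then (1) always holds, and the other conclusions of Lemma 4 do not depend on how the windows are sorted. The last term of (4) disappears, so $k\ge CL^3\sqrt m/\epsilon^2$ suffices.

For the corollary, divide each user's comparisons into $\lceil C\log n\rceil$ independent samples. For each pair of users, run a valid test on every sample and take the majority. By Hoeffding's inequality, each decision is wrong with probability at most $n^{-3}$. A union bound completes the proof. ∎

### D. Proof of Lemma 1

In (a), every term $\Delta_{ij}$ is nonnegative. By antisymmetry, their sum is $\sum_{i\in U}\delta_i^W$. This is at most $F_W$, because $\sum_{i\in W}\delta^W_i=0$.

For (b), order $W$ by $h$. Let $a_u$ be the sum of $|\Delta_{ij}|$ over the pairs that are $u$ positions apart, so that $0\le a_u\le w-1$. Summing (a) over the $w-1$ cuts of this order gives $\sum_uua_u\le(w-1)F_W$. This proves the first bound. The second follows from
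$$
T_W^2\le2\sum_ua_u\sum_{v\le u}a_v\le2(w-1)\sum_uua_u\le2(w-1)^2F_W .\qquad∎
$$

### E. Proof of Lemma 2

Let $\phi(z,a)=\sigma(z+a)-\sigma(z)=\int_0^a\sigma'(z+x)\,dx$, so that $\Delta_{ij}=\phi(\theta_i-\theta_j,h_i-h_j)$. The function $\phi$ is increasing in $a$ and vanishes at $a=0$. Since $|\sigma''|\le\sigma'$,
$$
|\phi(z,a)|\le e^{|z-z'|}\,|\phi(z',a)|. \tag{5}
$$
Let $t$ be a median of $(h_i)_{i\in B}$. For $i\in B$ and $j\in W$, define $\tilde\Delta_{ij}=\phi(\theta_i-\theta_j,t-h_j)$.

Fix $j$ with $h_j<t$. At least $|B|/2$ items $l\in B$ have $h_l\ge t$. By (5) and monotonicity, each of them satisfies $|\tilde\Delta_{ij}|\le e|\Delta_{lj}|$ for every $i\in B$. Hence
$$
\sum_{i\in B}|\tilde\Delta_{ij}|\le2e\sum_{l\in B:\,h_l\ge t}|\Delta_{lj}| .
$$
By Lemma 1(a), the sum of the right side over all such $j$ is at most $2eF_W$. The items with $h_j>t$ are treated symmetrically, and those with $h_j=t$ contribute zero. Thus $\sum_{i\in B,j\in W}|\tilde\Delta_{ij}|\le4eF_W$.

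Now fix $i\in B$. The differences $\Delta_{ij}-\tilde\Delta_{ij}$, $j\in W$, all have the sign of $h_i-t$. Therefore
$$
\sum_{j\in W}|\Delta_{ij}|\le\Big|\sum_{j\in W}(\Delta_{ij}-\tilde\Delta_{ij})\Big|+\sum_{j\in W}|\tilde\Delta_{ij}|\le|\delta_i^W|+2\sum_{j\in W}|\tilde\Delta_{ij}| .
$$
Summing over $i\in B$ gives the bound $(2+8e)F_W\le24F_W$. ∎

### F. Proof of Lemma 3

Let $x=\min_{i\in W^+}\theta_i$. Divide $W$ into the set $B$ of items with $|\theta_i-x|\le\Lambda$, the set $U$ of items with higher scores, and the set $V$ of items with lower scores. By (1), every pair in $W^+\times W^-$ either meets $B$ or lies in $U\times V$. By Lemma 2, the pairs that meet $B$ contribute at most $48\Lambda F_W$.

For $(i,j)\in U\times V$ we have $\Delta_{ij}\le1-P_{ij}\le e^{-2\Lambda}$, and so $|\Delta_{ij}|\le-\Delta_{ij}+2e^{-2\Lambda}$. Moreover,
$$
-\sum_{U\times V}\Delta_{ij}=-\sum_{i\in U}\delta_i^W+\sum_{U\times B}\Delta_{ij}\le F_W+48\Lambda F_W .
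$$
The lemma follows, since $|U||V|\le|W|^2/4$. ∎

### G. Proof of Lemma 4

**Sizes.** A split window has size $w>20J$. Its children have sizes at most $0.6w$ and total size at most $(1+1/(10J))w$. Hence there is no level beyond $2J$, and $\sum_W|W|^2\le m^2\sum_{t\ge0}0.72^t\le4m^2$. The total size of the leaves, and of each level, is at most $(1+1/(10J))^{2J}m\le2m$.

**Multiplicities.** Let $\mu_{i,t}$ count the windows at level $t$ that contain $i$. Let $U_t\le\mu_{i,t}$ count those that place $i$ in the overlap. The $J$ possible overlaps of a window are disjoint, so the conditional mean of $U_t$ is at most $\mu_{i,t}/J$. Also,
$$
\mu_{i,t+1}^2\le(\mu_{i,t}+U_t)^2\le\mu_{i,t}^2+3\mu_{i,t}U_t .
$$
Thus $\mathbb E\mu_{i,t}^2\le(1+3/J)^{2J}\le e^6$, and $\mathbb E\|\mu\|_2^2\le e^6(2J+1)^2m$. By Markov's inequality, $\|\mu\|_2\le CJ\sqrt m$ with probability at least $19/20$.

**Sorting.** Fix a split window $W$. It is independent of the sample used to sort it. Let $H(x)=\sum_{l\in W}\sigma(x-\theta_l)$, which is increasing. The net wins $S_i$ of $i$ inside $W$ are a difference of independent Poisson variables with total mean at most $q_1w$. The variable $\hat H_i=(S_i/q_1+w)/2$ has mean $H(\theta_i)$. Since $g\ge w/(20J)$ and $w>w_0$, Bernstein's inequality gives
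$$
\mathbb P\big[|\hat H_i-H(\theta_i)|>g/20\big]\le2e^{-cq_1g^2/w}\le2e^{-cC_0J}.
$$
There are at most $4mJ$ pairs $(W,i)$ to consider. For large $C_0$, all errors are at most $g/20$ with probability at least $19/20$.

On this event, suppose that $i\in W^+$, $j\in W^-$ and $\theta_j\ge\theta_i+1$. Then $H(\theta_j)\ge H(\theta_i)$, so $\hat H_i-\hat H_j\le g/10$. Every $l\in W^0$ has $\hat H_j\le\hat H_l\le\hat H_i$. Let $x$ and $y$ be the smallest and largest scores in $W^0\cup\{i,j\}$. It follows that $H(y)-H(x)\le g/5$.

However, $y-x\ge1$, and $\sigma-1/2$ is odd and is subadditive on $[0,\infty)$. Hence
$$
H(y)-H(x)\ge\sum_{l\in W^0}\big[\sigma(y-\theta_l)-\sigma(x-\theta_l)\big]\ge g\big(\sigma(1)-\tfrac12\big)>g/5 .
$$
This contradiction proves (1). ∎

### H. Proof of Lemma 5

For $i<j$ and test sample $a$, let $Y^{(a)}_{ij}=(R'_{ij}-R'_{ji})-(R_{ij}-R_{ji})$. The column vectors $Y^{(1)},Y^{(2)}$ are independent. Each has mean $y=2q_2(\Delta_{ij})_{i<j}$ and covariance $2q_2I$.

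Let $A_W$ be the $m\times N$ matrix whose column $ij$ is $e_i-e_j$ if $i,j\in W$, and zero otherwise. Then $Z=Y^{(1)\top}QY^{(2)}$, where $Q=\sum_WA_W^\top A_W/|W|$ is positive semidefinite. The matrix $A_WA_{W'}^\top$ is the Laplacian of the complete graph on $W\cap W'$, so its squared Frobenius norm is at most $|W\cap W'|^3$. Therefore
$$
\|Q\|_F^2=\sum_{W,W'}\frac{\|A_WA_{W'}^\top\|_F^2}{|W||W'|}\le\sum_{W,W'}|W\cap W'|=\|\mu\|_2^2 .
$$
Put $v=2q_2\|\mu\|_2$, so that the threshold is $4v$. We have
$$
z:=\mathbb EZ=4q_2^2\sum_W\frac{\|\delta^W\|_2^2}{|W|}\ge16q_2^2\mathcal E,\qquad \operatorname{Var}Z=4q_2\|Qy\|_2^2+4q_2^2\|Q\|_F^2\le2vz+v^2 .
$$
Under $H_0$ we have $z=0$. Under the second hypothesis of the lemma we have $z\ge100v$. Chebyshev's inequality gives both claims. ∎

### I. Proof of Lemma 6

Let $v\in\{\pm1\}^m$ have independent uniform signs in its odd coordinates, and let $v_{2i}=-v_{2i-1}$. Take $\theta=0$ and $\theta'=av$, where $\sigma(2a)=1/2+2\epsilon$. Then $P'_{ij}=1/2+\epsilon(v_i-v_j)$. At least half of all pairs have $v_i\ne v_j$, so $D\ge\epsilon$.

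Compare this mixture with the hypothesis $\theta'=0$. If $v'$ is an independent copy of $v$, the Poisson likelihood ratio gives
$$
1+\chi^2=\mathbb E\exp\Big(4q\epsilon^2\sum_{i<j}(v_i-v_j)(v'_i-v'_j)\Big).
$$
Given $v$, the inner sum is a linear combination of at most $m$ independent signs, with coefficients of size at most $4m$. Hence $1+\chi^2\le\exp(128q^2\epsilon^4m^3)\le\exp(Ck^2\epsilon^4/m)$. For $k\le c\sqrt m/\epsilon^2$, the total variation distance is below $1/2$, and no test is valid. ∎

### J. Proof of Lemma 7

**Choice of $\xi$.** Fix a nonzero smooth function $\psi$ supported in $[0,1]$ with $|\psi'|\le1/2$. Let $M=K^2+1$. For $a\in\mathbb R^M$ with $\|a\|_\infty=1$, let
$$
\xi(x)=\frac1{2M}\sum_{t=1}^Ma_t\,\psi\big(2M(x-\tfrac14)-t+1\big).
$$
Then $\xi$ vanishes outside $(1/4,3/4)$, $|\xi'|\le1/2$ and $|\xi''|\le CM$. Let $I=[1/8,7/8]$, and consider the $K^2$ equations
$$
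\iint_{I^2}(P^+-P^-)(x,y)\,x^iy^j\,dx\,dy=0,\qquad0\le i,j<K. \tag{6}
$$
Replacing $a$ by $-a$ exchanges $P^+$ and $P^-$, so the left sides are continuous odd functions of $a$. By the Borsuk-Ulam theorem, a continuous odd map from the boundary of $[-1,1]^M$ to $\mathbb R^{M-1}$ has a zero. We fix $a$ satisfying (6).

**Proof of (a).** For real $x\ne y$, both $P^+(x,y)$ and $P^-(x,y)$ are within $e^{-b|x-y|/2}$ of $\mathbf 1\{x>y\}$, on the same side. Hence
$$
|P^+-P^-|(x,y)\le e^{-b|x-y|/2}, \tag{7}
$$
which gives $\gamma\le1/b$.

Some $|a_t|$ equals $1$. So there is an interval of length $c/M$ on which $\xi'$ has constant sign and $|\xi'|\ge c$. Take $x,y$ in this interval with $1/(2b)\le|x-y|\le1/b$. The two arguments of $\sigma$ lie in $[-3/2,3/2]$ and differ by at least $c$, so $|P^+-P^-|(x,y)\ge c$. If $C_1$ is large, these pairs have measure at least $c/(Mb)$. This proves (a).

**A reference kernel.** Let $\rho=1/(8K)$. For real $x,y$, set $P^0(x,y)=\sigma(b(x-y))$ if $|x-y|\le\rho$, and $P^0(x,y)=\mathbf 1\{x>y\}$ otherwise. Let $P^0$ agree with $P^\pm$ when an argument is $*$. There is a random variable $\zeta$ with $|\zeta|\le\rho$ such that, for each real $x$ and almost every real $y$, $P^0(x,y)=\mathbb P[y\le x-\zeta]$.

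Consider a rooted tree with $\ell\le K$ edges, all using $P^0$, and fix an outcome. Let $\varphi(x)\in[0,1]$ be the probability of this outcome given that the root has label $x$. We call $\varphi$ a *tree function*. We claim that $\varphi$ is $\ell$-Lipschitz on $[0,1]$, and is a polynomial of degree at most $\ell$ on $[\ell\rho,1-\ell\rho]\supseteq I$.

We use induction on $\ell$, starting from $\varphi=1$. If the root has several children, $\varphi$ is a product of smaller tree functions, and the degrees and Lipschitz constants add. Suppose the root has one child, with tree function $\varphi_1$. If the root wins that edge, then
$$
\varphi(x)=\tfrac12\varphi_1(*)+\tfrac12\,\mathbb E\int_0^1\mathbf 1\{y\le x-\zeta\}\varphi_1(y)\,dy .
$$
This function is $1/2$-Lipschitz. For $x\in[\ell\rho,1-\ell\rho]$, the point $x-\zeta$ stays in the interval on which $\varphi_1$ is a polynomial of degree at most $\ell-1$. So $\varphi$ is a polynomial of degree at most $\ell$ there. If the root loses, $\varphi$ is a constant minus the same expression. The claim follows.

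**One perturbed edge.** Let $\Gamma^\pm=P^\pm-P^0$. These kernels are antisymmetric, vanish when an argument is $*$, and satisfy the bound in (7). We claim that, for every tree function $\varphi$ and every label $x$,
$$
\Big|\int\Gamma^\pm(x,y)\varphi(y)\,\nu(dy)\Big|\le\beta:=CK^2/b^2 . \tag{8}
$$
Let $x\in[0,1]$. Write $a_+=\xi(x+u)-\xi(x)$ and $a_-=\xi(x)-\xi(x-u)$ for $u>0$. Then $|a_+|,|a_-|\le u/2$ and $|a_+-a_-|\le CMu^2$. Pairing $y=x-u$ with $y=x+u$ gives
$$
\Big|\int_{\mathbb R}\Gamma^\pm(x,y)\,dy\Big|=\Big|\int_0^\infty\big[\sigma(b(u\pm a_-))-\sigma(b(u\pm a_+))\big]du\Big|\le CMb\int_0^\infty u^2e^{-bu/2}du\le\frac{CM}{b^2}.
$$
If $y\notin[0,1]$ and $|x-y|\le\rho$, then $\xi(x)=\xi(y)=0$ and $\Gamma^\pm(x,y)=0$. Restricting the integral to $[0,1]$ therefore changes it by at most
$$
2\int_\rho^\infty e^{-bu/2}du\le\frac2\rho\int_0^\infty ue^{-bu/2}du\le\frac{CK}{b^2}.
$$
Finally, replacing $\varphi(y)$ by $\varphi(x)$ in (8) costs at most $K\int_{\mathbb R}|u|e^{-b|u|/2}du\le CK/b^2$. These three bounds prove (8).

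**Proof of (b).** The probability of an outcome is the integral of a product of kernels, one for each edge. Expand each factor as $P^0+\Gamma^\pm$, and index the terms by the set $\mathcal S$ of edges that carry $\Gamma^\pm$. The term with $\mathcal S=\emptyset$ does not depend on the marks.

If $|\mathcal S|=1$, changing the marks changes the term by zero or by
$$
\iint(P^+-P^-)(x,y)\varphi(x)\tilde\varphi(y)\,\nu(dx)\,\nu(dy),
$$
where $\varphi,\tilde\varphi$ are tree functions with fewer than $K$ edges. By (6), the integral over $I^2$ vanishes. Outside $I^2$, the integrand is zero unless one coordinate lies in $(1/4,3/4)$ and the other lies in $[0,1]\setminus I$. By (7), the change is at most $e^{-b/16}\le C/b^4$.

If $|\mathcal S|\ge2$, the smallest subtree containing $\mathcal S$ has two distinct pendant edges, and both belong to $\mathcal S$. The parts of the tree beyond these two edges are disjoint and carry only $P^0$. Integrating out their labels produces two factors of the form (8). All other factors are at most $1$ in absolute value, so the term is at most $\beta^2$ in absolute value, for any marks.

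Summing over the $2^\ell$ sets $\mathcal S$ proves (b). ∎

### K. Proof of Lemma 8

**The priors.** Let $b=c_1/(8K^2G\epsilon)$. If $c_2$ is small, then $b\ge C_1K^2$, and we take $P^\pm$ from Lemma 7. Divide the items into $G$ groups with sizes between $m/(2G)$ and $2m/G$. Give the items independent labels $x_i$ with law $\nu$, shared by the two users.

Between groups, the item in the group with the higher index always wins. Within a group, the first user follows $P^+(x_i,x_j)$. The second user follows $P^+$ under the null prior and $P^-$ under the alternative prior.

These models are limits of BT models. Give an item in group $t$ the score $2t\tau+b(x_i\pm\xi(x_i))$, or $(2t-1)\tau$ if $x_i=*$, and let $\tau\to\infty$. The law of the data is continuous in $(P,P')$ in total variation. So a valid test keeps its guarantee on every such limit with $P=P'$ or $D>\epsilon$.

**Separation.** For large $m$, there are at least $m^2/(8G)$ pairs within groups. Under the alternative prior, it follows that $\mathbb ED\ge\gamma/(4G)\ge2\epsilon$. Each such pair shares an item with at most $4m$ such pairs, and $|\Delta_{ij}|\le1$. Hence $\operatorname{Var}(ND)\le4m\,\mathbb E(ND)$. By Chebyshev's inequality, $\mathbb P[D\le\epsilon]\le C/(m\epsilon)\le1/10$ for large $m_0$.

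A valid test therefore declares $H_1$ with probability at least $0.9\cdot0.75$ under the alternative prior, and at most $0.25$ under the null prior. By Pinsker's inequality, this is impossible if the Kullback-Leibler divergence of the alternative law of the data from the null law is at most $1/8$. We now prove that bound.

**Decomposition into components.** Condition on which pairs are compared, and by which user. This design has the same law under both priors and is independent of the labels. Comparisons between groups carry no information. The remaining comparisons form a multigraph, and the outcomes on its connected components are independent. The divergence is thus the expected sum of the divergences of the components.

Consider a component with $\ell$ edges. With probability at least $2^{-\ell-1}$, all its labels equal $*$. So each of its $2^\ell$ outcomes has null probability at least $2^{-2\ell-1}$. If the outcome probabilities under the two priors differ by at most $\eta$, then the $\chi^2$ divergence, and hence the Kullback-Leibler divergence, is at most $2\cdot8^\ell\eta^2$. We use three values of $\eta$:

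- For $\ell=1$, we have $\eta=0$, since the outcome is a fair coin under both priors.
- For a tree with $\ell\le K$, Lemma 7(b) gives $\eta=C2^\ell K^4/b^4$.
- For any component, changing one kernel at a time gives $\eta=\ell\gamma\le\ell/b$.

**Counting components.** Let $\lambda=k/(mG)$. In a group of size $w$, each pair carries a Poisson($2q$) number of edges, and $2qw\le16\lambda$. A connected multigraph with $v$ vertices and $\ell=v-1+j$ edges consists of a spanning tree and $j$ further edges. By Cayley's formula, the expected number of such components in the group is at most
$$
\binom wv v^{v-2}(2q)^{v-1}\frac{(qv^2)^j}{j!}\le(ew)^v(2q)^\ell\,\frac{v^{2j-2}}{j!}.
$$
For $j=0$, this is at most $w(C\lambda)^\ell$. For $j\ge1$, we have $v\le\ell$ and $v^{2j-2}/j!\le w^{j-1}e^v$, so it is at most $(C\lambda)^\ell$.

Sum over $v$ and over the groups. The expected number of tree components with $\ell$ edges is at most $m(C\lambda)^\ell$. The expected number of other components with $\ell$ edges is at most $G(C\lambda)^\ell$. Hence, for an absolute constant $C_2$, the total divergence is at most
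$$
\frac{mK^8}{b^8}\sum_{\ell=2}^K(C_2\lambda)^\ell+\frac G{b^2}\sum_{\ell\ge2}(C_2\lambda)^\ell+m\sum_{\ell>K}(C_2\lambda)^\ell .
$$
Since $C_2\lambda\le1/3$, this is at most
$$
\frac{CmK^8\lambda^2}{b^8}+\frac{CG\lambda^2}{b^2}+m(C_2\lambda)^K .
$$
After substituting $b$ and $\lambda$, the last expression is at most a constant times the left side of (2). It is at most $1/8$ when $c_2$ is small. ∎

## VII. Conclusions

Net-win vectors separate any two Bradley-Terry types, but they can shrink a distance $\epsilon$ to order $\epsilon^2$. With fewer comparisons than items, every test suffers this loss. With more, net wins inside windows attain the optimal rate, which passes through $m^{7/8}/\epsilon$ before reaching $\sqrt m/\epsilon^2$.

Three questions remain. We have not determined the exact logarithmic factors outside the interior of the first regime. Our rates are for total variation distance, and the rates for the Frobenius distance of [6] may differ when the scores are unbounded. Finally, Corollary 1 does not exploit large clusters, and we do not know how the three regimes change when each type has many users.
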